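# On Explicit Forms of Optimal Ranking Functions in Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uematsu and Lee showed that if a convex pairwise loss satisfies $l'(-s)/l'(s)=\exp(s/\alpha)$, its optimal ranking function is $\alpha$ times the log likelihood ratio. This paper determines how far such explicit results can be extended among non-negative, non-increasing, differentiable convex losses with $l'(0)<0$. We allow any formula in the likelihood ratio and $d$ parameters that depend continuously on the distribution, and we find the least $d$ for which a formula minimizes the convex risk on all finite instance spaces. It is $0$ under the condition above. If that condition fails, it is $2r-2$ when $l'$ is an exponential polynomial of order $r$, and it is infinite for every other loss. In the infinite case, there are arbitrarily large instance spaces on which, for fixed likelihood ratios, the optimal scores locally determine the entire distribution. For the squared hinge loss with likelihood ratios in $[1/L,L]$ and fixed $L\ge 63$, the best $d$-parameter formula has worst-case excess convex risk of exact order $d^{-4}$. We also find how many parameters a locally Lipschitz family needs in order to convert optimal scores into exact probabilities.

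**Keywords:** Bipartite ranking, Convex loss, Exponential polynomial, Lower bound, Probability calibration, Squared hinge loss

## 1 Introduction

Bipartite ranking seeks a real-valued function that scores positive instances above negative ones. Many procedures learn it by minimizing the mean of $l(f(X)-f(X'))$, where $X$ is a positive instance, $X'$ is a negative instance and $l$ is a convex loss. RankBoost (Freund et al. 2003) and RankNet (Burges et al. 2005) are examples. To interpret the scores of such a procedure, one needs to know which function it estimates.

The ordering induced by that function is well understood. Uematsu and Lee (2017) proved that if $l$ is convex, non-increasing and differentiable with $l'(0)<0$, a risk minimizer $f^*$ preserves the order of the likelihood ratio $\lambda$. Gao and Zhou (2015) established consistency for the area under the ROC curve (AUC) under the same conditions.

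Much less is known about the values of $f^*$. Theorem 2 of Uematsu and Lee gives $f^*=\alpha\log\lambda$, up to a constant, when $l'(-s)/l'(s)=\exp(s/\alpha)$. We call such losses *balanced*. Their argument minimizes the risk separately for each pair of instances, and their Theorem 7 shows that this argument stops at the balanced losses. Menon and Williamson (2014, 2016) obtained the corresponding characterization for proper composite losses. Outside it, they describe the minimizer as a monotone transformation of $\lambda$ that may depend on the distribution.

These results limit one method of calculation, but they leave room for other explicit forms. For instance, the minimizer for the square loss, which is not monotone, is an affine function of $(\lambda-1)/(\lambda+1)$, and the distribution enters only through the coefficients. One might hope for a similar expression for the squared hinge loss, or for the logistic loss with a margin.

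In this paper we settle the question for the whole class of differentiable losses considered by Uematsu and Lee. Let $d(l)$ be the least number of continuous summaries of the distribution that, together with $\lambda(x)$, determine an optimal score at $x$ on every finite instance space. We show that $d(l)$ is finite in exactly two cases. It is zero for balanced losses, and it is $2r-2$ for the other losses whose derivative is an exponential polynomial of order $r$. In particular, among losses of at most polynomial growth, the explicit result of Uematsu and Lee extends to no further loss, however many parameters are allowed. The main step is a rigidity theorem for kernels of finite rank, which needs no smoothness of $l$ beyond one derivative. For the squared hinge loss with bounded likelihood ratios, we also find the best rate of approximation by $d$-parameter formulas.

Section 2 sets up the problem, states the classification, and relates $d(l)$ to the rank of a skew-symmetric matrix. Section 3 treats the two finite cases, the general case and the squared hinge loss. Section 4 discusses related work and probability calibration, Section 5 gives examples, and Section 6 concludes. The two longest proofs are in the Appendix.

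## 2 Bipartite ranking

### 2.1 Basic setting

Throughout, $l:\mathbb R\to[0,\infty)$ is convex, non-increasing and differentiable, with $l'(0)<0$. Put $k=-l'$. Then $k$ is continuous, non-negative and non-increasing, and $k(s)\to0$ as $s\to\infty$. Define
$$\tau=\sup\{s:k(s)>0\}\in(0,\infty],\qquad G(s)=k(-s)/k(s)\quad(|s|<\tau).$$
The loss is *balanced* if $\tau=\infty$ and $G(s)=e^{s/\alpha}$ for some $\alpha>0$.

We call $k$ an *exponential polynomial of order $r$* if $k(s)=\sum_\zeta p_\zeta(s)e^{\zeta s}$ on $\mathbb R$. Here the sum is over finitely many distinct complex $\zeta$, the $p_\zeta$ are nonzero polynomials, and $r=\sum_\zeta(1+\deg p_\zeta)$.

A *problem* is a pair $P=(g_+,g_-)$ of strictly positive probability mass functions on $\{1,\dots,N\}$, for some $N$. Write $\mu=g_-$ and $\lambda=g_+/g_-$. A ranking function is a vector $t\in\mathbb R^N$. Its risk and excess risk are
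$$R_P(t)=\sum_{i,j}\lambda_i\mu_i\mu_j\,l(t_i-t_j),\qquad \mathcal E_P(t)=R_P(t)-\inf R_P .$$

A *$d$-parameter formula* consists of a map $\theta$ from problems to $\mathbb R^d$, continuous for each fixed $N$, and an arbitrary function $\Psi:\mathbb R^d\times(0,\infty)\to\mathbb R$. It assigns the scores
$$t_i=\Psi(\theta(P),\lambda_i).$$
Continuity of $\theta$ prevents several numbers from being encoded in the digits of one. The formula is *exact* if its scores minimize $R_P$ for every $P$. Let $d(l)$ be the least $d$ for which an exact formula exists, with $d(l)=\infty$ if there is none.

**Theorem 1.** *For every loss as above,*
$$d(l)=\begin{cases}0&\text{if $l$ is balanced},\\ 2r-2&\text{if $l$ is not balanced and $l'$ is an exponential polynomial of order $r$},\\ \infty&\text{otherwise.}\end{cases}$$
*Moreover, for each integer $0\le d<d(l)$ there is $\delta>0$ such that every $d$-parameter formula has excess risk at least $\delta$ on some problem.*

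The proof is completed in Section 3.2.

**Remark 1.** The lower bounds also apply to densities. Replace each point by a unit interval on which $g_+$ and $g_-$ are constant. By Jensen's inequality, averaging a ranking function over each interval does not increase its risk, so the minimal risk is unchanged.

### 2.2 Optimal ranking function

Given $\lambda$ and $t$, define the skew-symmetric matrix
$$J_{ij}=\lambda_i k(t_i-t_j)-\lambda_jk(t_j-t_i).$$
Differentiation gives
$$\partial R_P/\partial t_i=-\mu_i(J\mu)_i. \tag{1}$$
Thus $t$ is a minimizer if and only if $J\mu=0$. Equivalently, for all $i$,
$$\lambda_iB(t_i)=A(t_i),\quad\text{where}\quad A(u)=\sum_j\lambda_j\mu_jk(t_j-u),\quad B(u)=\sum_j\mu_jk(u-t_j). \tag{2}$$

**Lemma 1.** *Every problem has a minimizer. The numbers $k(t_i-t_j)$ are the same for all minimizers $t$, and they depend continuously on $P$, as does the minimal risk.*

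*Proof.* Normalize $t_1=0$. Since $l(s)\ge\max\{0,l(0)-k(0)s\}$, the sublevel sets of $R_P$ are bounded, uniformly for $P$ in a compact set. This gives existence. On the segment between two minimizers $R_P$ is constant, so each convex term $l(t_i-t_j)$ is affine there. Hence $k(t_i-t_j)$ has the same value at both ends. Finally, if $P_n\to P$, normalized minimizers for $P_n$ are bounded and all their limit points minimize $R_P$. This gives continuity. □

We may therefore write $J(P)$ for the matrix $J$ at any minimizer. The perturbations of $\mu$ that are compatible with a fixed $\lambda$ form the space
$$T=\Big\{\nu\in\mathbb R^N:\ \sum_i\nu_i=\sum_i\lambda_i\nu_i=0\Big\}.$$
For small $\nu\in T$, the pair $P_\nu=(\lambda(\mu+\nu),\mu+\nu)$ is again a problem.

Let $m(P)$ be the rank of $J(P)$ restricted to $T$. The space $(\lambda-\mathbf 1)^\perp=T\oplus\mathbb R\mu$ has codimension at most one, and $J(P)\mu=0$. Hence
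$$m(P)\ \ge\ \operatorname{rank}\begin{pmatrix}J(P)\\(\lambda-\mathbf 1)^\top\end{pmatrix}-1. \tag{3}$$

**Lemma 2.** *Suppose that $m=m(P)\ge1$. There is a closed ball $U$, centered at $0$ in an $m$-dimensional subspace of $T$, such that no two of the problems $P_\nu$, $\nu\in U$, share a minimizer. There is also $\delta>0$ such that every formula with fewer than $m$ parameters has excess risk at least $\delta$ on one of these problems.*

*Proof.* Choose an $m$-dimensional subspace $E\subset T$ on which $J(P)$ is injective. By Lemma 1, $J(P_\nu)$ is injective on $E$ for all $\nu$ in a small ball $U\subset E$. If $P_\nu$ and $P_{\nu'}$ share a minimizer, then $J(P_\nu)=J(P_{\nu'})$. This matrix annihilates both $\mu+\nu$ and $\mu+\nu'$, so $\nu=\nu'$.

The function $\mathcal E_{P_\nu}(t)+\mathcal E_{P_{-\nu}}(t)$ is therefore positive on $\{t:t_1=0\}\times\partial U$. It is continuous and has compact sublevel sets, so it has a minimum $2\delta>0$. If $d<m$, the Borsuk–Ulam theorem gives $\nu\in\partial U$ with $\theta(P_\nu)=\theta(P_{-\nu})$. The formula assigns the same scores to these two problems, and one of the two excess risks is at least $\delta$. □

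To find problems with large $m(P)$, we prescribe the scores and put almost all the mass at two of them. For $s,u\in(-\tau,\tau)$ and $\epsilon\ge0$, let
$$\Lambda_{s,\epsilon}(u)=\frac{k(-u)+\epsilon G(s)k(s-u)}{k(u)+\epsilon k(u-s)}. \tag{4}$$
Then $\Lambda_{s,0}=G$, $\Lambda_{s,\epsilon}(0)=1$ and $\Lambda_{s,\epsilon}(s)=G(s)$. For any function $\Lambda$, define the kernel
$$J_\Lambda(x,y)=\Lambda(x)k(x-y)-\Lambda(y)k(y-x).$$

**Lemma 3.** *Let $S\subset(-\tau,\tau)$ be a finite set containing $0$, regarded as an instance space.*

*(i) For every positive probability mass function $\mu$ on $S$, there is a unique problem $(\lambda\mu,\mu)$ for which $t_u=u$ is a minimizer. The map $\mu\mapsto\lambda(\mu)$ is smooth.*

*(ii) Let $s\in S$ and $c=(1+\epsilon)/(1+\epsilon G(s))$. If $\mu\to(\delta_0+\epsilon\delta_s)/(1+\epsilon)$, then $\lambda(\mu)\to c\Lambda_{s,\epsilon}$ on $S$. Consequently $J(P)\to cJ_{\Lambda_{s,\epsilon}}$ on $S\times S$.*

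*Proof.* Condition (2) says that $\lambda\mu$ is stationary for the Markov chain that jumps from $u$ to $v$ at rate $k(u-v)\mu_v$. The rates to and from $0$ are positive, so the chain is irreducible. Its stationary distribution is unique, positive and smooth in the rates. This proves (i).

In (ii), $\lambda(\mu)$ stays bounded, because $A$ is bounded on $S$ and $B(u)\ge\mu_0k(u)$. Any limit point $\bar\lambda$ satisfies $\bar\lambda_0+\epsilon\bar\lambda_s=1+\epsilon$ and
$$\bar\lambda_u\{k(u)+\epsilon k(u-s)\}=\bar\lambda_0k(-u)+\epsilon\bar\lambda_sk(s-u).$$
Taking $u=0$ gives $\epsilon\bar\lambda_s=\epsilon G(s)\bar\lambda_0$. Hence $\bar\lambda_0=c$ and $\bar\lambda=c\Lambda_{s,\epsilon}$. □

The *rank* of a kernel is the supremum of the ranks of its finite submatrices. Equivalently, it is the least number of terms in a representation $\sum_i a_i(x)b_i(y)$. Sums and pointwise products of finite-rank kernels have finite rank, and a uniform bound on rank is preserved under pointwise limits. For a continuous kernel the factors can be taken continuous, since they can be chosen in the spans of its columns and rows.

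When $\tau=\infty$, we also use
$$\rho_s(u)=\frac{G(s)G(u-s)}{G(u)},\qquad \Gamma=\{s:\rho_s\equiv1\}.$$
Since $\rho_s(0)=1$, the function $\rho_s$ is nonconstant for $s\notin\Gamma$. The set $\Gamma$ is a closed subgroup of $\mathbb R$. If $\Gamma=\mathbb R$, then $\log G$ is continuous and additive and tends to $\infty$ at $\infty$, so $l$ is balanced. Thus $\Gamma$ is discrete when $l$ is not balanced.

## 3 Explicit forms under convex loss

### 3.1 Special cases

If $l$ is balanced, the scores $t_i=\alpha\log\lambda_i$ give $J=0$, so $d(l)=0$. This is the result of Uematsu and Lee on a finite space. By Lemma 1 every minimizer has $J=0$, and so differs from these scores by a constant.

The second case rests on a different mechanism. If $k$ is an exponential polynomial of order $r$, the real span $V$ of its translates has dimension $r$. Let $V^-=\{v(-\,\cdot):v\in V\}$ and $V_1=\{v\in V:v(0)=1\}$.

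**Theorem 2.** *Suppose that $k$ is an exponential polynomial of order $r$.*

*(i) For every problem there are $a,b\in V_1$, depending continuously on the problem, such that the equations $a(-t_i)=\lambda_ib(t_i)$ have a unique solution $t$, and this solution is a minimizer. Hence $d(l)\le2r-2$.*

*(ii) If $l$ is not balanced, then $m(P)\ge2r-2$ for some problem of the form in Lemma 3.*

*Proof.* (i) The function $k$ is analytic, monotone and nonconstant, so it is strictly decreasing and positive. By Lemma 1, the minimizer is unique up to a constant. In (2), $A$ is strictly increasing with $A(-\infty)=0$, and $B$ is strictly decreasing with $B(\infty)=0$. Thus $A/B$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$.

Exactly one shift of the minimizer makes $A(0)=B(0)$, and the shifted minimizer is continuous in $P$. Take $a(u)=A(-u)/A(0)$ and $b(u)=B(u)/B(0)$. Both lie in the $(r-1)$-dimensional affine space $V_1$.

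(ii) Extend $k$ to an entire function. Choose a real $s\notin\Gamma$ that is not a difference of two complex zeros of $k$. In this part, $A$ and $B$ denote the numerator and denominator of (4), and $\Lambda=A/B$. Note that $A\in V^-$ and $B\in V$.

We first choose $\epsilon>0$. A common complex zero of $A$ and $B$ is a zero of
$$D(z)=G(s)k(s-z)k(z)-k(-z)k(z-s).$$
On the real line $D(u)=k(-u)k(u-s)(\rho_s(u)-1)$. So $D\not\equiv0$, and $D$ has at most countably many zeros. At each of them, $k(z)$ and $k(z-s)$ are not both zero, so $B(z)=0$ for at most one $\epsilon$. We can therefore choose $\epsilon$ so that $A$ and $B$ have no common zero and $1+\epsilon e^{-\zeta s}\ne0$ for every exponent $\zeta$ of $k$. The latter condition ensures that the coefficient of $e^{\zeta z}$ in $B$ has degree exactly $\deg p_\zeta$.

*Claim 1. If $Av=Bw$ with $v\in V$ and $w\in V^-$, then $(v,w)$ is a multiple of $(B,A)$.*

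Since $A$ and $B$ have no common zero, $v/B$ is entire. An entire quotient of entire functions of order at most one has order at most one (Levin 1996). For all but finitely many directions $e^{i\phi}$, the numbers $\operatorname{Re}(\zeta e^{i\phi})$ are distinct. On such a ray a single exponent dominates, and its coefficient in $B$ has at least the degree of its coefficient in $v$. Thus $v/B$ is bounded on the ray. Finitely many such rays divide the plane into sectors of angle less than $\pi$. By the Phragmén–Lindelöf theorem $v/B$ is bounded, and hence constant. This proves Claim 1.

Write $k(x-y)=\sum_{j=1}^rv_j(x)w_j(y)$, where $(v_j)$ and $(w_j)$ are bases of $V$ and $V^-$. Then $J_\Lambda(x,y)$ is the standard symplectic form on $\mathbb R^{2r}$ evaluated at $F(x)$ and $F(y)$, where
$$F=(\Lambda v_1,\dots,\Lambda v_r,w_1,\dots,w_r).$$
By Claim 1, the coordinates of $F$ satisfy exactly one linear relation up to scale, so the vectors $F(x)$ span a hyperplane. A symplectic form restricted to a hyperplane has rank $2r-2$. Hence $J_\Lambda$ has rank $2r-2$, and its rows lie in $\Lambda V+V^-$.

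*Claim 2. For $c>0$, the function $c\Lambda-1$ is not in $\Lambda V+V^-$.*

Otherwise $c-v=B(1+w)/A$ for some $v\in V$ and $w\in V^-$. By analyticity in $x$, the functions $k(x-\cdot)$ with $x\ge0$ span $V^-$. Monotonicity of $k$ then gives $|w(u)|\le Ck(-u)\le CA(u)$ for a constant $C$. Also $A(u)\ge k(0)$ for $u\ge0$. As $u\to\infty$, both $B(u)$ and $v(u)$ tend to zero, which forces $c=0$. This proves Claim 2.

Take $c$ from Lemma 3. Choose a finite set $S\ni0,s$ such that restriction to $S$ is injective on $\Lambda V+V^-+\mathbb R(c\Lambda-1)$. On $S$, the matrix $cJ_\Lambda$ with the extra row $c\Lambda-1$ has rank $2r-1$. Rank cannot decrease under a sufficiently small perturbation, so Lemma 3 and (3) give a problem with $m(P)\ge2r-2$. □

### 3.2 General case

For balanced losses the two terms of $J_{\Lambda_{s,\epsilon}}$ cancel, and for exponential polynomials each term has finite rank. One could imagine an intermediate loss for which both terms have infinite rank but cancel up to bounded rank. The next theorem excludes this. Its proof is in the Appendix.

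**Theorem 3.** *Suppose that the ranks of the kernels $J_{\Lambda_{s,\epsilon}}$ on $(-\tau,\tau)^2$ are bounded over $|s|<\tau$ and $\epsilon\ge0$. Then $l$ is balanced or $k$ is an exponential polynomial.*

For a nonconstant likelihood ratio $\lambda$ on $N$ points, the problems with that likelihood ratio form a set of dimension $N-2$. Outside the two special cases, the optimal scores can depend on all of these dimensions.

**Theorem 4.** *Suppose that $l$ is not balanced and $k$ is not an exponential polynomial. For infinitely many $N$ there is a problem $P$ on $N$ points, of the form in Lemma 3, with $m(P)=\dim T=N-2$. Among the problems near $P$ that have the same likelihood ratio, no two share a minimizer.*

*Proof.* By Theorem 3, there is $\Lambda=\Lambda_{s,\epsilon}$ for which $J_\Lambda$ has rank as large as we wish. From (4),
$$J_\Lambda(\cdot,0)+\epsilon J_\Lambda(\cdot,s)=0.$$
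If $J_\Lambda(\cdot,0)\equiv0$, then $\Lambda=G$, and we take $s=\epsilon=0$. Otherwise $s\ne0$, $\epsilon>0$ and $J_\Lambda(\cdot,s)\not\equiv0$.

Choose a finite set $S'\ni0,s$ on which $J_\Lambda$ has a large rank $n$. In the second case, choose it so that column $s$ is nonzero. Select $n$ points whose columns form a basis of the column space, including $s$ in the second case. In neither case is $0$ selected. By skew-symmetry the corresponding rows form a basis of the row space, so the selected principal submatrix is nonsingular.

Add $0$ to the selected points to obtain a set $S$ of size $N=n+1$. Lemma 3 gives a problem on $S$ with $\operatorname{rank}J(P)\ge N-1$. Its likelihood ratio is nonconstant, since for $\lambda=\mathbf 1$ the scores $t=0$ give $J(P)=0$. Thus $\dim T=N-2$, and (3) gives $m(P)=N-2$. The last assertion follows from Lemma 2. □

*Proof of Theorem 1.* The upper bounds were proved in Section 3.1. The lower bounds and the existence of $\delta$ follow by applying Lemma 2 to the problems in Theorem 2(ii) and Theorem 4. □

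**Corollary 1.** *If $l(s)$ grows at most polynomially as $s\to-\infty$, then either $l$ is balanced or $d(l)=\infty$.*

*Proof.* Suppose that $k$ is an exponential polynomial, and give $V$ the supremum norm on $[0,1]$. The powers of the shift $v\mapsto v(\cdot+1)$ tend to zero on $V$, so their norms are at most $C\gamma^n$ for some $\gamma<1$. Applying this to $k(\cdot-n)$ gives $k(0)\le C\gamma^nk(-n)$. Since $l(-n-1)\ge k(-n)$, the loss grows exponentially, contrary to assumption. Now apply Theorem 1. □

### 3.3 Squared hinge loss

The squared hinge loss $l(s)=(1-s)_+^2$ is the example that Uematsu and Lee give of a ranking-calibrated loss outside their explicit theorem. By Corollary 1 it has no exact formula. To measure how close a formula can come, let
$$e_d(L)=\inf_{(\theta,\Psi)}\ \sup_{P:\ 1/L\le\lambda\le L}\ \mathcal E_P\big(\Psi(\theta(P),\lambda)\big),$$
where the infimum is over $d$-parameter formulas and $\Psi$ is applied to each coordinate of $\lambda$.

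**Theorem 5.** *For the squared hinge loss and every $L\ge63$, there are constants $c>0$ and $C_L<\infty$, with $c$ independent of $L$, such that*
$$c\,d^{-4}\le e_d(L)\le C_L\,d^{-4}\qquad\text{for all }d\ge1.$$

The proof is in the Appendix. The lower bound uses an instance space with $8d+17$ points.

## 4 Comments on related results

Clémençon et al. (2008) treat ranking as classification of pairs. Theorem 7 of Uematsu and Lee (2017), and the decomposability results of Menon and Williamson (2014, 2016), identify when the optimal function on pairs is a difference of scores. In our notation they concern the identity $J(P)=0$, which is detailed balance for the chain in Lemma 3. Theorem 1 is governed by the weaker requirement that $J(P)$ have bounded rank, and its lower bounds hold regardless of how a formula is derived.

The idea behind Theorem 2(i), that a separable loss sees the distribution through finitely many moments, is familiar from work on the square loss (Gao et al. 2013, Ying et al. 2016). The contributions here are the converse and the exact count. Counting continuous parameters and bounding their number by the Borsuk–Ulam theorem follows DeVore et al. (1989). The skeleton argument in the proof of Theorem 5 is also a standard device for nonlinear widths. The proof of Theorem 3 involves kernels that acquire finite rank when multiplied by $\rho(x)-\rho(y)$. These have the form of the integrable kernels of Its et al. (1990), although we use no result from that theory.

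The classification has a counterpart for converting scores into probabilities. Platt (1999) does this with a parametric sigmoid, while Menon et al. (2012) apply isotonic regression to ranking scores. Let $Y\in\{1,-1\}$ be the category. With prior $\pi=\Pr(Y=1)$, the posterior odds at instance $i$ are $\pi\lambda_i/(1-\pi)$.

A *$q$-parameter calibration family* is a function $\eta:\Theta\times\mathbb R\to\mathbb R$, with $\Theta\subset\mathbb R^q$, such that $\eta(\cdot,u)$ is locally Lipschitz for each $u$. It is *exact* if, for every problem, every $\pi\in(0,1)$ and every minimizer $t$, some $\vartheta\in\Theta$ satisfies $\Pr(Y=1\mid X=i)=\eta(\vartheta,t_i)$ for all $i$. Here $\vartheta$ need not depend continuously on the problem.

**Corollary 2.** *The least number of parameters in an exact calibration family is $d(l)+1$. In particular, no such family exists when $d(l)=\infty$.*

*Proof.* For a balanced loss the posterior odds at score $u$ are $\gamma e^{u/\alpha}$ with $\gamma>0$. One parameter suffices, and one is needed because $\pi$ varies. For an exponential polynomial, (2) gives odds $\gamma a(-u)/b(u)$ with $\gamma>0$ and positive $a,b\in V_1$. This uses $2r-1$ parameters.

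For the remaining lower bounds, take $\pi=1/2$ and a problem from Lemma 3 with $m(P)\ge1$. Suppose that $\sum_i\nu_i=0$ and that the derivative of $\lambda(\mu)$ in direction $\nu$ vanishes. Differentiating $J\mu=0$ and $\lambda^\top\mu=1$ shows that $\nu\in T\cap\ker J(P)$. This space has dimension $N-2-m(P)$, so the derivative of $\mu\mapsto\lambda(\mu)$ has rank at least $m(P)+1$.

The posterior vectors that occur with these fixed scores therefore form a set of Hausdorff dimension at least $m(P)+1$. A locally Lipschitz image of $\Theta$ has Hausdorff dimension at most $q$. Theorem 2(ii) and Theorem 4 finish the proof. □

## 5 Illustration

Table 1 applies Theorem 1 to several losses, with $\Phi$ the standard normal distribution function.

**Table 1:** Number of parameters in the shortest exact formula.

| Loss | $l(s)$ | $d(l)$ |
|---|---|---|
| Exponential | $e^{-s}$ | $0$ |
| Logistic | $\log(1+e^{-s})$ | $0$ |
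| Two exponentials, balanced | $2e^{-s}+e^{-2s}$ | $0$ |
| Two exponentials, unbalanced | $e^{-s}+e^{-2s}$ | $2$ |
| Logistic with margin $b\ne0$ | $\log(1+e^{b-s})$ | $\infty$ |
| Probit | $-\log\Phi(s)$ | $\infty$ |
| Power hinge, $p>1$ | $(1-s)_+^p$ | $\infty$ |

In the third row $G(s)=e^{3s}$. In the fourth, $G(s)\sim2e^{3s}$ as $s\to\infty$, so the loss is not balanced. An optimal ranking function then solves
$$\lambda(x)=\frac{\theta_1e^{f^*(x)}+(1-\theta_1)e^{2f^*(x)}}{\theta_2e^{-f^*(x)}+(1-\theta_2)e^{-2f^*(x)}},$$
and no formula with one parameter can replace this one.

More generally, $k(s)=\sum_{j=1}^{r-1}e^{-js}+2e^{-rs}$ has $G(s)\sim2e^{(r+1)s}$ for $r\ge2$. The possible values of $d(l)$ are thus exactly $0,2,4,\dots$ and $\infty$.

The last three rows follow from Corollary 1. They have $G(s)\sim e^{s-b}$, $\log G(s)\sim s^2/2$ and $\tau=1$, respectively, so none is balanced. In particular, adding any nonzero margin to the RankNet loss changes $d(l)$ from zero to infinity.

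## 6 Conclusion and discussion

Among non-negative, non-increasing, differentiable convex losses with $l'(0)<0$, the explicit description of Uematsu and Lee extends to one further family, the losses with exponential polynomial derivative. For every other loss, no fixed number of continuous summaries determines the optimal scores, and no locally Lipschitz parametric family converts those scores into exact probabilities for all distributions.

These results concern the values of the scores and the convex risk. They are not lower bounds on AUC regret, since the likelihood ratio itself always has optimal AUC. We have not classified non-monotone losses. It also remains open how quickly the approximation error decreases with $d$ for analytic losses such as the probit loss.

## Appendix

### Proof of Theorem 3

We use two lemmas. The first is a local form of a classical result of Levi-Civita (1913).

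**Lemma 4.** *If $k$ is continuous and $k(x-y)$ has finite rank on a product $I\times I'$ of open intervals, then $k$ agrees with an exponential polynomial on $I-I'$.*

*Proof.* Write $k(x-y)=\sum_ia_i(x)b_i(y)$ with continuous, linearly independent $b_i$. Choose $\psi_j\in C_c^\infty(I')$ with $\int b_i\psi_j=\delta_{ij}$. Then $a_j=k*\psi_j$ is smooth on $I$, and
$$a_j'=k*\psi_j'=\sum_i\Big(\int b_i\psi_j'\Big)a_i .$$
By the Cayley–Hamilton theorem, all the $a_j$ satisfy a common nonzero linear differential equation with constant coefficients. Hence $k$ satisfies it on $I-I'$. □

The second lemma allows division by $\rho(x)-\rho(y)$ without any smoothness assumption. It uses the following fact: over a field of characteristic zero, the tensor product of two reduced commutative algebras is reduced (Bourbaki 1990, Chapter V, §15). A ring is *reduced* if it has no nonzero nilpotent element.

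**Lemma 5.** *Let $\rho:\mathbb R\to\mathbb R$ and $H:\mathbb R^2\to\mathbb R$ be continuous, and put $\Delta(x,y)=\rho(x)-\rho(y)$. If the pointwise products $H\Delta$ and $H^2\Delta$ have finite rank, then there are a nonzero polynomial $p$ and a continuous finite-rank kernel $M$ such that*
$$p(\rho(x))H(x,y)=M(x,y)\qquad\text{whenever }\Delta(x,y)\ne0.$$

*Proof.* Let $\mathcal C$ be the real algebra of continuous functions on $\mathbb R$. The algebra of continuous finite-rank kernels is $\mathcal C\otimes_{\mathbb R}\mathcal C$. Make $\mathcal C$ an $\mathbb R[z]$-algebra by sending $z$ to $\rho$. Then
$$Q=(\mathcal C\otimes_{\mathbb R}\mathcal C)/(\Delta)=\mathcal C\otimes_{\mathbb R[z]}\mathcal C .$$
Since $(H\Delta)^2=\Delta\cdot(H^2\Delta)$, the class of $H\Delta$ in $Q$ has square zero.

Let $\Sigma=\mathbb R[z]\setminus\{0\}$. Localization gives
$$\Sigma^{-1}Q=(\Sigma^{-1}\mathcal C)\otimes_{\mathbb R(z)}(\Sigma^{-1}\mathcal C).$$
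The algebra $\mathcal C$ is reduced, and so is its localization. By the fact above, $\Sigma^{-1}Q$ is reduced. The class of $H\Delta$ therefore vanishes in $\Sigma^{-1}Q$, which means that some $p\in\Sigma$ annihilates it in $Q$. That is, $p(\rho(x))H\Delta=M\Delta$ for some $M\in\mathcal C\otimes_{\mathbb R}\mathcal C$. □

We now prove the theorem. For any function $\rho$,
$$J_{\rho G}(x,y)-\rho(y)J_G(x,y)=G(x)K_\rho(x,y),\quad\text{where}\quad K_\rho(x,y)=k(x-y)\{\rho(x)-\rho(y)\}. \tag{5}$$
By hypothesis $J_G$ has finite rank. So does $J_{G(\cdot-s)}(x,y)=J_G(x-s,y-s)$ on its domain.

**Step 1: $\tau=\infty$.** Suppose that $\tau<\infty$, and let $\rho=G(\cdot-\tau/2)/G$ on $I=(-\tau/2,\tau)$. By (5), $K_\rho$ has finite rank on $I^2$. As $x\uparrow\tau$, we have $\rho(x)\to0$ and $\rho(x-\tau)\to G(-\tau/2)>0$. Choose $x_0$ and $y_0=x_0-\tau$ in $I$ with $\rho(x_0)\ne\rho(y_0)$.

Given $n$, put $x_i=x_0+i\sigma$ and $y_j=y_0+(j+\frac12)\sigma$ for $1\le i,j\le n$, with $\sigma>0$ small. Then $k(x_i-y_j)>0$ exactly when $i\le j$. The matrix $K_\rho(x_i,y_j)$ is triangular with nonzero diagonal, so it has rank $n$. Since $n$ is arbitrary, this is a contradiction.

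From now on $k>0$ on $\mathbb R$. We assume that $l$ is not balanced, so that $\Gamma$ is discrete, and show that $k$ is an exponential polynomial.

**Step 2: an algebra of functions.** Let $\mathcal A$ be the set of continuous $\rho:\mathbb R\to\mathbb R$ for which $K_\rho$ has finite rank. It is a linear space containing the constants. It is closed under products, because
$$K_{\rho\tilde\rho}(x,y)=\rho(x)K_{\tilde\rho}(x,y)+K_\rho(x,y)\tilde\rho(y).$$
By (5), $\rho_s\in\mathcal A$ for every $s$.

Put $h_s(u)=k(u-s)/k(u)$. From (4),
$$\frac{\Lambda_{s,\epsilon}}{G}=\frac{1+\epsilon h_s\rho_s}{1+\epsilon h_s},\qquad\text{so}\qquad \lim_{\epsilon\downarrow0}\frac{\Lambda_{s,\epsilon}-G}{\epsilon}=h_s(\rho_s-1)G .$$
The kernels $(J_{\Lambda_{s,\epsilon}}-J_G)/\epsilon$ have bounded rank, and $J_\Lambda$ is linear in $\Lambda$. Their pointwise limit $J_{h_s(\rho_s-1)G}$ therefore has finite rank. By (5),
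$$h_s(\rho_s-1)\in\mathcal A\qquad\text{for every }s. \tag{6}$$

**Step 3: for $s\notin\Gamma$, the function $\rho_s$ is not constant on any open interval.** Suppose that $\rho=\rho_s$ equals $c$ on an open interval. Let $Z$ be the interior of $\{\rho=c\}$, and let $W=\{\rho\ne c\}$. Both sets are open and nonempty.

On $Z\times W$ the kernel $k(x-y)=K_\rho(x,y)/(c-\rho(y))$ has finite rank, and similarly on $W\times Z$. By Lemma 4, $k$ is real analytic on $(Z-W)\cup(W-Z)$.

If $u$ lies outside this set, then $Z+u$ and $Z-u$ are open sets disjoint from $W$. Both are therefore contained in $Z$, so $Z+u=Z$. The group $\{u:Z+u=Z\}$ misses the nonempty open set $W-Z$, and hence is closed and discrete. Thus $k$ is analytic off a closed discrete set.

The same then holds for $\rho$ and for each $K_\rho(\cdot,y)$. These functions span a finite-dimensional space, so one closed discrete set serves for all of them. Since $\rho$ is continuous and nonconstant, there is $x_0$ outside this set with $\rho'(x_0)\ne0$. For every $y$,
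$$k(x-y)=\frac{K_\rho(x,y)}{\rho(x)-\rho(y)}$$
on a punctured neighborhood of $x_0$. The right side is meromorphic at $x_0$ and the left side is continuous, so $k$ is analytic at $x_0-y$. Hence $k$ and $\rho$ are analytic on all of $\mathbb R$. A nonconstant analytic function cannot be constant on an interval, which is the required contradiction.

**Step 4: conclusion.** Fix $s_0\notin\Gamma$, and put $\rho=\rho_{s_0}$ and $\Delta(x,y)=\rho(x)-\rho(y)$. The kernel
$$K_\rho(x,y)/k(x)=h_y(x)\Delta(x,y)$$
is continuous and has finite rank. The complement of $\Gamma$ is dense, so the columns indexed by $y\notin\Gamma$ span all its columns. Thus there are $s_1,\dots,s_n\notin\Gamma$ and functions $c_i$ with
$$h_y(x)\Delta(x,y)=\sum_{i=1}^nh_{s_i}(x)\Delta(x,s_i)\,c_i(y).$$
Define
$$\beta=\prod_{i=1}^n(\rho_{s_i}-1),\qquad a_i=\beta\,h_{s_i}\,(\rho-\rho(s_i)),\qquad H(x,y)=\frac{\beta(x)}{k(x)}\,k(x-y).$$
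By (6) and closure under products, each $a_i$ lies in $\mathcal A$.

The kernel $H\Delta=\sum_ia_i(x)c_i(y)$ has finite rank. It vanishes on the diagonal, so $\sum_ia_i(y)c_i(y)=0$ and
$$H\Delta=\sum_i\{a_i(x)-a_i(y)\}c_i(y).$$
Multiplying by $H$ gives
$$H^2\Delta=\frac{\beta(x)}{k(x)}\sum_iK_{a_i}(x,y)\,c_i(y),$$
which also has finite rank. Lemma 5 now provides a nonzero polynomial $p$ and a continuous finite-rank kernel $M$.

By Step 3, every level set of $\rho$ and of each $\rho_{s_i}$ is nowhere dense. In particular $\{\Delta\ne0\}$ is dense in $\mathbb R^2$, so $p(\rho(x))H(x,y)=M(x,y)$ everywhere by continuity. There is also an open interval $I$ on which $p(\rho)\beta$ does not vanish. Therefore $k(x-y)$ has finite rank on $I\times\mathbb R$. By Lemma 4, $k$ is an exponential polynomial on $\mathbb R$. □

### Proof of Theorem 5

Here $k(s)=2(1-s)_+$ and $\tau=1$. Since $k$ is $2$-Lipschitz and $(w_i-w_j)^2\le2w_i^2+2w_j^2$,
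$$R_P(t+w)\le R_P(t)+\nabla R_P(t)\cdot w+2\sum_i\{g_+(i)+g_-(i)\}w_i^2. \tag{7}$$
Minimizing the right side over $w$ gives
$$\mathcal E_P(t)\ge\sum_i\frac{(\partial_iR_P(t))^2}{8\{g_+(i)+g_-(i)\}}. \tag{8}$$

**Lower bound.** Let $n=2d+4$ and $h=1/(12n)$. For $j=1,\dots,n$, put $y_j=-\frac12+3jh$ and $x_j=y_j+1$. Let
$$S=\{0\}\cup\{y_j-h,\ y_j,\ y_j+h,\ x_j:1\le j\le n\}\subset[-\tfrac12,\tfrac34].$$
Let $\mu$ have mass $1/2$ at $0$ and $1/(8n)$ at every other point. Take the problem from Lemma 3(i), so that $t_u=u$ is a minimizer.

We first bound its likelihood ratio. On $S$ we have $A,B\le9/2$ and $B\ge1/4$, so $\lambda\le18$. Also $A(0)\ge1/2$ and $B(0)\le7/2$, so $\lambda_0\mu_0\ge1/14$. It follows that $A(u)\ge k(-u)/14\ge1/14$ on $S$, and $\lambda\ge1/63$.

For $\xi\in\mathbb R^n$, define
$$\nu(\xi)=\sum_j\xi_j(\delta_{y_j-h}-2\delta_{y_j}+\delta_{y_j+h}).$$
Let $\Omega$ be the set of $\xi$ for which
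$$\max_j|\xi_j|\le\frac1{32n},\qquad \sum_u\lambda_u\nu_u(\xi)=\sum_uu\lambda_u\nu_u(\xi)=0 .$$
This is a centrally symmetric polytope of dimension at least $n-2$. For $\xi\in\Omega$ and $\nu=\nu(\xi)$, both $P_\nu$ and $P_{-\nu}$ are problems with likelihood ratio $\lambda$.

We next compute $J\nu$ at the scores $t$. For $x\in S$, the function $y\mapsto k(y-x)$ is affine on the support of $\nu$, so $\sum_y\lambda_yk(y-x)\nu_y=0$. The other term of $J\nu$ is a sum of second differences:
$$(J\nu)_x=2\lambda_x\sum_j\xi_j\,(h-|x-x_j|)_+ .$$
This equals $2\lambda_{x_j}h\xi_j$ at $x_j$ and vanishes elsewhere on $S$. In particular, $J\nu$ and $\nu$ have disjoint supports. By (1),
$$\partial_uR_{P_{\pm\nu}}(t)=\mp\mu_u(J\nu)_u .$$

The two gradients are opposite, so $t$ minimizes $R_{P_\nu}+R_{P_{-\nu}}$. Together with (8), this shows that every score vector $t'$ satisfies
$$\max_\pm\mathcal E_{P_{\pm\nu}}(t')\ \ge\ \frac{\mathcal E_{P_\nu}(t)+\mathcal E_{P_{-\nu}}(t)}2\ \ge\ \sum_j\frac{\lambda_{x_j}^2h^2\xi_j^2}{16n(1+\lambda_{x_j})}\ \ge\ \frac{c_1}{n^3}\sum_j\xi_j^2 \tag{9}$$
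for an absolute constant $c_1>0$.

Let $\Omega_d$ be the union of the faces of $\Omega$ of dimension at most $d$. It is symmetric and does not contain $0$. It is also $(d-1)$-connected, being the $d$-skeleton of a contractible cell complex. Such a space admits an odd continuous map from the $d$-dimensional sphere (Matoušek 2003, Section 5.3).

For any $d$-parameter formula, the Borsuk–Ulam theorem therefore gives $\xi\in\Omega_d$ with $\theta(P_{\nu(\xi)})=\theta(P_{-\nu(\xi)})$. The formula assigns the same scores to these two problems. Since $\xi$ lies in a face of dimension at most $d$, at least $\dim\Omega-d\ge n/2$ of its coordinates have absolute value $1/(32n)$. Hence $\sum_j\xi_j^2\ge1/(2048n)$, and (9) gives the lower bound.

**Upper bound.** Consider a problem with $1/L\le\lambda\le L$. The function $k$ takes each positive value only once, and at least one of $k(t_i-t_j)$ and $k(t_j-t_i)$ is positive. By Lemma 1, the minimizer with $\min_it_i=0$ is unique and continuous in $P$.

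Let $\bar t_+$ and $\bar t_-$ be its means under $g_+$ and $g_-$. Equation (2) at the lowest score gives $1+\bar t_-\le L$. At the highest score it gives $1+\max_it_i-\bar t_+\le L$. Since $\bar t_+\le L\bar t_-$, all scores lie in $[0,L^2]$.

The functions $A$ and $B$ in (2) are convex. Their second derivatives are positive measures of mass $2$ each, supported in $I=[-1,L^2+1]$. Let $\omega$ be the sum of these two measures and Lebesgue measure on $I$. Its total mass is $M=L^2+6$. Given $n\ge1$, let $u_0$ and $u_n$ be the endpoints of $I$, and set
$$u_j=\inf\{u:\omega([-1,u])\ge jM/n\},\qquad 0<j<n .$$
The measure $\omega$ is weakly continuous in $P$, and its distribution function is strictly increasing on $I$. Hence the $3(n+1)$ numbers
$$\theta(P)=\big(u_j,A(u_j),B(u_j)\big)_{j=0}^n$$
are continuous in $P$. For each $N$, Tietze's theorem extends $\theta$ continuously to the problems outside the range considered.

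These numbers determine the piecewise linear interpolants $\hat A$ and $\hat B$. Each open interval $(u_{j-1},u_j)$ has $\omega$-mass at most $M/n$. This bounds both its length and the change in slope of $A$ and of $B$ within it. Thus $|\hat A-A|$ and $|\hat B-B|$ are at most $(M/n)^2$ on $I$.

Let $\hat t_i=\Psi(\theta,\lambda_i)$ be the smallest minimizer of $|\hat A-\lambda_i\hat B|$ on $I$. The function $F_i=A-\lambda_iB$ vanishes at $t_i$, so $|F_i(\hat t_i)|\le2(1+L)(M/n)^2$. Almost everywhere,
$$F_i'(u)=2\sum_{j:\,t_j<u+1}\lambda_j\mu_j+2\lambda_i\sum_{j:\,t_j>u-1}\mu_j\ \ge\ \frac2L .$$
Consequently $|\hat t_i-t_i|\le L(1+L)(M/n)^2$, and (7) gives
$$\mathcal E_P(\hat t)\le4L^2(1+L)^2(M/n)^4 .$$
For $d\ge6$, take $n=\lfloor d/3\rfloor-1$. For $d<6$, constant scores have excess risk at most $1$. This proves the upper bound. □
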